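\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Bayesian decision trees need no complexity penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that Bayesian decision trees with axis-parallel splits are universally consistent classifiers, in every dimension, under \emph{every} prior on trees that charges fine partitions. Nothing is assumed about the mass given to large trees, and the likelihood is not tempered. Guarantees of this kind were known for two specific families of one-dimensional priors~\cite{df,cl}, without rates. Our result follows from a finite-sample oracle inequality in which the prior appears only through its mass near the truth. This inequality gives the minimax classification rate over H\"older classes, up to a logarithmic factor, for a posterior draw and for the posterior majority vote. A companion inequality covers Gaussian regression with one tree or a fixed number of trees. We also show that the consistency theorem becomes false when oblique splits are allowed.
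\end{abstract}

\section{Introduction}

Bayesian decision trees~\cite{buntine,cgm98,dms} place a prior on recursive partitions of the feature space, attach an independent parameter to each leaf, and predict from the posterior. Together with their additive version BART~\cite{cgm10}, they are among the most widely used nonparametric Bayesian methods. Their resistance to overfitting has two possible explanations. One is that the prior is chosen to favor small trees. The other is that integrating out the leaf parameters already penalizes superfluous leaves, an effect known as the Occam factor~\cite{mackay}.

The available theory relies on the first explanation. It treats priors under which large trees are exponentially unlikely, so that they can be discarded before looking at the data~\cite{rp,rs,cr}. For general Bayesian models some restriction of this kind is needed, since a posterior can be inconsistent although the prior charges every Kullback--Leibler neighborhood of the truth~\cite{bsw}.

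Whether the Occam factor suffices on its own is the question studied by Diaconis and Freedman~\cite{df} and by Coram and Lalley~\cite{cl}. They considered two particular random partitions of an interval, with an arbitrary prior on the number of cells. In both cases they found that the posterior is consistent unless the labels are fair coin tosses. To our knowledge the question has remained open for decision trees in higher dimension, and no rate of convergence has been obtained at this level of generality, even on the line.

In this paper we answer it for all priors on axis-parallel trees at once. The size, the shape and the thresholds of the tree may have any joint distribution, which may depend on the observed features. As soon as fine partitions receive some mass, the resulting classifiers are consistent for every distribution of the data (Theorem~\ref{thm:cons}, Section~\ref{sec:cons}). The posterior can overfit only where the conditional probability equals $1/2$, and there the prediction has no effect on the error.

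The absence of a penalty does not slow down convergence either. We bound the posterior error by a constant times $\sqrt{R_n/n}$, plus a confidence term, where $R_n$ measures the prior mass near the truth (Theorem~\ref{thm:oracle}, Section~\ref{sec:rates}). Adaptive rates that are minimax up to a logarithm follow for classification (Theorem~\ref{thm:minimax}), and a related argument gives them for regression (Theorem~\ref{thm:reg}).

\paragraph{Related work.}
The classical route to posterior consistency combines a lower bound on the evidence with tests on a sieve, whose complement must have exponentially small prior mass~\cite{schwartz,bsw,ggv}. Ro\v{c}kov\'a and van der Pas~\cite{rp} followed it to obtain near-minimax rates for regression trees and forests, with a tail of order $e^{-ck\log k}$ for the number $k$ of leaves. Ro\v{c}kov\'a and Saha~\cite{rs} altered the splitting probabilities of BART in order to get such a tail. Later work covers soft splits, the supremum norm and anisotropic smoothness~\cite{ly,cr,jr}. Several of these papers also treat variable selection in growing dimension, whereas our dimension is fixed.

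Bounds that depend only on the prior mass are known for modified procedures, such as averages of the predictive distributions over all sample sizes~\cite{barron} and tempered posteriors~\cite{wh,zhang,bpy}. We obtain a bound of this form for the ordinary posterior at the current sample size.

The closest results are~\cite{df} and~\cite{cl}. The first concerns dyadic histograms under a balanced design, and also shows that heavy-tailed priors can be inconsistent for fair coin tosses. The second concerns independent uniform thresholds. Both rest on the idea that overly fine partitions predict badly, which is also the idea behind our proof. They establish it by evaluating the evidence of their particular prior, through large deviations and subadditivity in~\cite{cl}. We construct tests that work against each tree separately, so that the prior on trees plays no role. For features with a bounded density, this recovers the theorem of~\cite{cl} and adds a finite-sample bound to it.

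\section{Setting and notation}
\label{sec:setting}

\paragraph{Statistical model.}
We observe i.i.d.\ pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ in $[0,1]^d\times\{0,1\}$. We write $\mu$ for the law of $X_1$, and set $\eta(x)=\P(Y_1=1\mid X_1=x)$, $\eta_i=\eta(X_i)$ and $Y=(Y_1,\dots,Y_n)$. The points $X_1,\dots,X_n$ form the \emph{design}, and $\mu_n$ is their empirical measure. The error probability $L(g)$ of a classifier $g$ and the smallest possible error $L^*$ are related by
\begin{equation}
\label{eq:excess}
L(g)-L^*=\int|2\eta-1|\,\one\{g\ne g^*\}\,d\mu,\qquad g^*=\one\{\eta>1/2\}.
\end{equation}
We measure the quality of a function $\theta:[0,1]^d\to[0,1]$ by $\|\theta-\eta\|_1=\int|\theta-\eta|\,d\mu$ and by
\[
\rho(\theta)=\int\min\big\{|\theta-\eta|,\ |\eta-1/2|\big\}\,d\mu .
\]

\paragraph{Trees and partitions.}
A \emph{tree} $T$ is a finite binary tree whose interior nodes carry a coordinate $j$ and a threshold $s$. A point $x$ goes left if $x_j\le s$, and right otherwise. We identify a leaf with the box $A$ of points that reach it. Its \emph{block} is $\{i:X_i\in A\}$, and $N_A$ is the size of the block. If $N_A\ge1$, then $\bar Y_A$ and $\bar\eta_A$ denote averages over the block. The nonempty blocks form a \emph{tree partition} $\cP$ of $\{1,\dots,n\}$, whose \emph{length} is
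\[
\ell(\cP)=\ell(T)=\sum_{A\text{ leaf of }T}\log(1+N_A).
\]
A \emph{leaf family} is a set of leaves of one and the same tree. Its \emph{trace} is the set of its nonempty blocks.

\section{Bayesian decision trees}
\label{sec:bayes}

\subsection{The posterior and its classifiers}

The prior $\Pi$ draws a tree $T$ from a distribution $\pi$, then independent leaf values $\theta_A$ from a distribution $\nu$ on $[0,1]$, and sets $\theta(x)=\theta_A$ for $x\in A$. The distribution $\pi$ may depend on $n$ and on the design, but not on the labels. We assume throughout that $\nu$ has mean $1/2$ and that, for some $B\ge1$,
\begin{equation}
\label{eq:nu}
B^{-1}|I|^{B}\le\nu(I)\le B|I|^{1/B}\qquad\text{for every interval }I\subset[0,1].
\end{equation}
Every symmetric Beta distribution qualifies. The posterior is
\[
\Pi_n(dT,d\theta)\propto\prod_{i=1}^n\theta(X_i)^{Y_i}(1-\theta(X_i))^{1-Y_i}\ \Pi(dT,d\theta).
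\]
It gives rise to three classifiers: the \emph{posterior draw} $g_\theta=\one\{\theta>1/2\}$ with $\theta\sim\Pi_n$, the \emph{majority vote} $g_n^{\rm vote}=\one\{\int g_\theta\,d\Pi_n>1/2\}$, and the \emph{predictive rule} $g_n^{\rm pred}=\one\{\int\theta\,d\Pi_n>1/2\}$.

\subsection{Priors on trees}
\label{sec:priors}

Let $D_i$ be the Euclidean diameter of the set of design points in the leaf of $X_i$. Let $\cT_n(\delta,k)$ be the set of trees with at most $k$ leaves for which $n^{-1}\sum_iD_i^2\le\delta^2$. We use a support condition for consistency, and a quantitative version of it for rates.
\begin{itemize}
\item[(S)] For every $\delta>0$ there is $k$ such that $\log\pi(\cT_n(\delta,k))=o(n)$ almost surely.
\item[(R)] There is $C_0$ such that $\pi(\cT_n(\delta,C_0\delta^{-d}))\ge n^{-C_0\delta^{-d}}$ for all $n\ge3$, all designs and all $\delta\in[1/n,1]$.
\end{itemize}
Both conditions are lower bounds, and (R) implies (S). They continue to hold if $99\%$ of the prior is replaced by an arbitrary distribution on trees. A prior that does not depend on the data satisfies (S) whenever, for each $\delta>0$, it gives positive probability to trees whose leaves all have diameter at most $\delta$. The following examples are verified in Appendix~\ref{ap:examples}.

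\paragraph{Branching priors.}
Following~\cite{cgm98}, a node of depth $s$ whose design points are not all equal is split with probability $p_s$. The coordinate is uniform among those on which these points differ. The threshold is uniform among the values they take in that coordinate, the largest excepted. Condition (R) holds if $c(1+s)^{-\beta}\le p_s\le1-c$ for some $c>0$ and $\beta\ge0$. This includes the default $p_s=0.95(1+s)^{-2}$ of BART, as well as supercritical choices such as $p_s=0.99$.

\paragraph{Mondrian priors.}
Draw a lifetime $\lambda$ from a distribution $w$, then draw $T$ from the Mondrian process with lifetime $\lambda$~\cite{rt}. Condition (S) holds if $w$ has unbounded support. Condition (R) holds if $w([\lambda,2\lambda])\ge e^{-c\lambda^d}$ for some $c$ and all $\lambda\ge1$. The tail of $w$ may be arbitrarily heavy.

\paragraph{Homogeneous priors.}
Some priors rarely refine one region without refining the others. Our conclusions are slightly stronger for them. The relevant condition is the following.
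\begin{itemize}
\item[(H)] For every $a>0$ there is $C_a$ such that, for all integers $m\ge1$, the following event has $\pi$-probability at most $e^{-m}$: the tree has more than $C_am$ leaves, and some set of at most $m$ leaves has total $\mu$-mass at least $a$.
\end{itemize}
When $\mu$ has a bounded density, (H) holds for regular grids with any prior on the resolution. It also holds for independent uniform thresholds on $[0,1]$ with any prior on their number. These are the priors of~\cite{df} and~\cite{cl}.

\section{Bayesian trees can overfit}
\label{sec:negative}

We begin with two examples that limit what can be true for all priors. The first shows that $\rho$ cannot be replaced by the $L^1$ distance, even when $\eta\not\equiv1/2$. The second shows that the geometry of the splits matters.

\begin{prop}
\label{prop:neg}
Let $\nu$ be uniform. In each of the two cases below, there is a prior $\pi$ that satisfies \emph{(S)} and does not depend on $n$ or on the data, such that the stated convergence holds in probability along a sequence of sample sizes.
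\begin{enumerate}
\item[(i)] $\mu$ is uniform on $[0,1]$, with $\eta=2/3$ on $[0,1/2]$ and $\eta=1/2$ elsewhere. Then $\Pi_n(\|\theta-\eta\|_1\ge1/10)\to1$.
\item[(ii)] $\mu$ is uniform on the circle inscribed in $[0,1]^2$, $\eta\equiv2/3$, and trees may split along arbitrary lines. Then $\Pi_n(L(g_\theta)-L^*\ge1/13)\to1$.
\end{enumerate}
\end{prop}

The proof is given in Appendix~\ref{ap:neg}. In the second example, a large leaf is so finely interleaved with tiny ones that their mixture imitates the true law of the labels. The next section shows that boxes cannot do this.

\section{Consistency under arbitrary priors on trees}
\label{sec:cons}

\begin{thm}
\label{thm:cons}
Assume \emph{(S)}. For every $\mu$ and every $\eta$, almost surely $\int\rho(\theta)\,d\Pi_n\to0$, and
\[
\int L(g_\theta)\,d\Pi_n\to L^*,\qquad L(g_n^{\rm vote})\to L^*,\qquad L(g_n^{\rm pred})\to L^* .
\]
Moreover, $\int\|\theta-\eta\|_1\,d\Pi_n\to0$ almost surely if $\mu(\eta=1/2)=0$, or if \emph{(H)} holds and $\mu(\eta=1/2)<1$.
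\end{thm}

The statement about classification has no exceptional case. The distribution $\mu$ may be singular or have atoms, and $\eta$ need only be measurable.

Theorem~\ref{thm:cons} is proved in Appendix~\ref{ap:cons}. Two lemmas carry the argument. The first says that a few leaves of a tree are cheap to describe, however complicated the rest of the tree is. Counting the partitions that trees induce on a sample is a classical device~\cite{ln}. We need a cost per leaf that is logarithmic in the size of the leaf, rather than in $n$.

\begin{lem}[Description length]
\label{lem:count}
Let $b=\log_2(32d)$ and $c_d=(b+1)(2d+1)$. The following hold for every design.
\begin{enumerate}
\item[(a)] $\sum_{\cP}e^{-b\ell(\cP)}\le1$, where the sum runs over the distinct tree partitions.
\item[(b)] The boxes of a leaf family of size $m\ge1$ are leaves of a tree with at most $(2d+1)m$ leaves.
\item[(c)] For real $m>0$, the leaf families of size at most $m$ have at most $e^{\Psi(m)}$ distinct traces, where $\Psi(m)=c_d\,m\log(1+n/m)$.
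\end{enumerate}
\end{lem}

The second lemma quantifies the Occam factor. For a fixed design, let $Q_T$ be the joint law of $(\theta,Y)$ in the Bayesian model given the tree $T$. Under $Q_T$, the label average in a well-populated leaf is close to a fresh draw from $\nu$. Under the true distribution, it is close to $\bar\eta_A$. A tree with many such leaves can therefore be recognized from the labels. Let $m_T(K)$ be the number of leaves of $T$ with $N_A\ge K$.

\begin{lem}[Number of large leaves]
\label{lem:occam}
Let $C_1=24B$. There is $K_0\ge3$, depending only on $d$ and $B$, with the following property. Fix the design and $r\ge1$, and call $T$ \emph{$r$-regular} if
\begin{equation}
\label{eq:regular}
m_T(K)\le\max\Big\{\frac n{K^3},\ \frac{C_1r}{\log K}\Big\}\qquad\text{for all real }K\ge K_0 .
\end{equation}
Then there is a set $E_1\subset\{0,1\}^n$ such that $\P(Y\notin E_1)\le e^{-r}$ given the design, while $Q_T(Y\in E_1)\le e^{-3r}$ for every tree $T$ that is not $r$-regular.
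\end{lem}

These lemmas are proved in Appendices~\ref{ap:count} and~\ref{ap:occam}.

\begin{rem}
Lemma~\ref{lem:occam} does not bound the total number of leaves, since a tree that isolates every observation is regular. Small leaves are handled differently. Their union is the complement of a few large leaves, so it is cheap to describe by Lemma~\ref{lem:count}. On this union, $Q_T$ produces labels of mean $1/2$ in small independent groups. This is compatible with the data only if $\eta$ is close to $1/2$ there.
\end{rem}

\section{Oracle inequalities and minimax rates over H\"older classes}
\label{sec:rates}

Lemmas~\ref{lem:count} and~\ref{lem:occam} fit together without loss. At scale $K$, a leaf costs a constant times $\log K$ to describe, and its Occam factor pays back a constant times $\log K$. As a result, no entropy term and no extra logarithm appear in the final bound. Define
\begin{equation}
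\label{eq:R}
R_n=-\log\int e^{-\Delta(\theta)}\,d\Pi,\qquad
\Delta(\theta)=\sum_{i=1}^n\frac{(\theta(X_i)-\eta_i)^2}{\theta(X_i)(1-\theta(X_i))}.
\end{equation}
The ratio $R_n/n$ is a chi-square version of the index of resolvability~\cite{barron}. If the prior gives mass at least $e^{-n\varepsilon^2}$ to $\{\Delta\le n\varepsilon^2\}$, then $R_n\le2n\varepsilon^2$.

\begin{thm}
\label{thm:oracle}
There is a constant $C$, depending only on $d$ and $B$, such that for all $\pi$, $\mu$, $\eta$, $n\ge1$ and $t\ge1$, with probability at least $1-8e^{-t}$,
\begin{equation}
\label{eq:oracle}
\Pi_n\Big(\rho(\theta)>C\sqrt{\frac{R_n+t}{n}}\Big)\le2e^{-t}.
\end{equation}
If \emph{(H)} holds and $a=\|\eta-1/2\|_1>0$, the same is true with $\|\theta-\eta\|_1$ in place of $\rho(\theta)$, for a constant that also depends on $a$ and $C_a$.
\end{thm}

The proof is in Appendix~\ref{ap:oracle}. To obtain rates, it only remains to bound $R_n$. For $\alpha\in(0,1]$, we call a function $h$ \emph{$(\alpha,G)$-H\"older} if $|h(x)-h(x')|\le G\|x-x'\|^\alpha$ for all $x,x'$.

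\begin{thm}
\label{thm:minimax}
Assume \emph{(R)}, and let $\eta$ be $(\alpha,G)$-H\"older with values in $[\gamma,1-\gamma]$, where $0<\gamma<1/2$. Then, for every $\mu$ and $n\ge3$,
\[
\max\Big\{\E\int L(g_\theta)\,d\Pi_n,\ \E\,L(g_n^{\rm vote})\Big\}-L^*\le C\Big(\frac{\log n}{n}\Big)^{\alpha/(2\alpha+d)},
\]
where $C$ depends only on $d,B,C_0,G$ and $\gamma$.
\end{thm}

The minimax rate for this problem is $n^{-\alpha/(2\alpha+d)}$~\cite{yang,at}. It is thus attained up to a logarithm, without knowledge of $\alpha$ and whatever mass the prior gives to large trees.

\begin{rem}
For the predictive rule, our general bound is only the square root of this rate; see~\eqref{eq:rules}. The second part of Theorem~\ref{thm:oracle} gives the full rate under (H), with a constant that depends on $\eta\not\equiv1/2$.
\end{rem}

We now turn to regression, the setting of~\cite{rp,rs}. The design is fixed and arbitrary, and $Y_i=f(X_i)+\xi_i$ with independent standard Gaussian errors. The prior draws $M\ge1$ trees $(T_1,\dots,T_M)$ from any joint distribution and gives their leaves independent $\mathcal N(0,\tau^2)$ values, where $\tau>0$. The function $\theta$ is the sum of the $M$ step functions, and $\Pi_n$ is the posterior under the Gaussian likelihood. We write $\|v\|^2=\sum_iv(X_i)^2$, and define $R_n$ by~\eqref{eq:R} with $\Delta(\theta)=\|\theta-f\|^2$. Small leaves now reveal themselves by inflating the variance of the responses, so the exceptional set disappears.

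\begin{thm}
\label{thm:reg}
There is a constant $C$, depending only on $d$, $M$ and $\tau$, such that for every design, every $f$, every prior on $(T_1,\dots,T_M)$ and every $t\ge1$, with probability at least $1-4e^{-t}$,
\[
\Pi_n\Big(\|\theta-f\|^2+\sum_{j=1}^M\ell(T_j)>C(R_n+t)\Big)\le2e^{-t}.
\]
In particular, suppose that the trees are independent a priori, that their priors satisfy \emph{(R)}, and that $f$ is $(\alpha,G)$-H\"older. Then, for some constant $C'$,
\[
\Pi_n\Big(n^{-1/2}\|\theta-f\|>C'(\log n/n)^{\alpha/(2\alpha+d)}\Big)\to0\quad\text{in probability}.
\]
\end{thm}

The proof is in Appendix~\ref{ap:reg}. Since $\ell(T)$ is at least $\log2$ times the number of nonempty leaves, the theorem shows that the posterior keeps the trees small by itself. It also shows that, for a fixed dimension and a fixed number of trees, the splitting probabilities of BART need not be modified as in~\cite{rs}.

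\section{Conclusion and future work}

For axis-parallel decision trees, the Occam factor is enough to prevent harmful overfitting. The only statistical duty of the prior on trees is to give enough mass to good partitions. Subject to this, it can be chosen for computational convenience or to express structural beliefs.

Several questions remain. We have not determined the best rate that the predictive rule attains under all priors. Theorem~\ref{thm:reg} assumes a known noise variance and a fixed number of trees. When the variance is unknown, a fully grown tree can play the role of noise, and a different statement is needed. Finally, our constants depend on $d$. It would be useful to know how fast the dimension may grow with $n$ before a penalty becomes necessary.

\appendix

\section{Proof of Lemma~\ref{lem:count}: description length}
\label{ap:count}

(a) Deleting the splits that send no design point to one side, we see that a tree partition with $k$ blocks is induced by a tree with exactly $k$ leaves. The partition is determined by the shape of this tree, its split coordinates, and the counts in its leaves. Indeed, suppose that the index set $I$ of a node is known. The sets $\{i\in I:X_{i,j}\le s\}$ are nested as $s$ varies. The index set of the left child is therefore determined by its cardinality, which is a sum of leaf counts.

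There are at most $(4d)^k$ choices of shape and coordinates. Also, $\sum_{N\ge1}(1+N)^{-b}\le2^{2-b}\sum_{N\ge2}N^{-2}\le1/(8d)$. Hence
\[
\sum_\cP e^{-b\ell(\cP)}\le\sum_{k\ge1}\Big(4d\sum_{N\ge1}(1+N)^{-b}\Big)^k\le\sum_{k\ge1}2^{-k}=1 .
\]

(b) Keep only the splits that have a member of the family below each of their two children. This gives a tree with $m$ leaves, each of which contains one member of the family. That member is cut out of the cube by at most $2d$ constraints of the form $x_j\le s$ or $x_j>s$. Performing these splits in turn makes it a leaf, and adds at most $2d$ leaves.

(c) For $m<1$ only the empty family occurs, so let $m\ge1$. By concavity, a tree with $k$ leaves has length at most $k\log(1+n/k)$, and this quantity increases with $k$. By (b), every trace is therefore a set of blocks of a tree partition of length at most $s=(2d+1)m\log(1+n/m)$. By (a), there are at most $e^{bs}$ such partitions. A partition $\cP$ with $k$ blocks satisfies
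\begin{equation}
\label{eq:subsets}
2^k\le e^{\ell(\cP)},
\end{equation}
so each of them has at most $e^s$ sets of blocks. The total is at most $e^{(b+1)s}=e^{\Psi(m)}$. \qed

\section{Proof of Lemma~\ref{lem:occam}: number of large leaves}
\label{ap:occam}

For a box $A$ with $N_A\ge1$, let $\zeta_A=N_A(\bar Y_A-\bar\eta_A)^2$. Let $E_1$ be the set of label vectors such that, for every integer $m\ge1$ and every leaf family of $m$ boxes with nonempty blocks,
\[
\sum_A\zeta_A\le\Psi(m)+2m+r .
\]
Hoeffding's inequality gives $\P(\zeta_A>s)\le2e^{-2s}$, hence $\E e^{\zeta_A}\le3$. Within a family, the $\zeta_A$ are independent. Markov's inequality and Lemma~\ref{lem:count}(c) yield
\[
\P(Y\notin E_1)\le\sum_{m\ge1}3^me^{-2m-r}\le e^{-r}.
\]

Now let $T$ violate~\eqref{eq:regular} at some $K\ge K_0$. Let $m$ be the smallest integer strictly larger than the right-hand side of~\eqref{eq:regular}, and fix $m$ leaves of $T$ with $N_A\ge K$. We have $n/m\le K^3$ and $C_1r\le m\log K$, so
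\[
\Psi(m)+2m+r\le c'm\log K,\qquad c'=4c_d+3 .
\]
If $Y\in E_1$, at least half of the $m$ leaves satisfy $\zeta_A\le2c'\log K$, and therefore
\begin{equation}
\label{eq:close}
|\bar Y_A-\bar\eta_A|\le u:=\sqrt{2c'\log K/K}.
\end{equation}
Under $Q_T$, the events~\eqref{eq:close} are independent. Each of them implies $|\theta_A-\bar\eta_A|\le2u$ or $|\bar Y_A-\theta_A|>u$. By~\eqref{eq:nu} and Hoeffding's inequality, each has probability at most $B(4u)^{1/B}+2K^{-4c'}$. Choose $K_0\ge3$ so that this is at most $\frac14K^{-1/(4B)}$ for all $K\ge K_0$. A union bound over the subsets of the $m$ leaves gives
\[
Q_T(Y\in E_1)\le2^m\Big(\frac14K^{-1/(4B)}\Big)^{m/2}=K^{-m/(8B)}\le e^{-3r}. \tag*{\qed}
\]

\section{Proof of Proposition~\ref{prop:neg}: two counterexamples}
\label{ap:neg}

For a finite measure $\sigma$ on trees, let $Z_n(\sigma)$ be the likelihood integrated over $\sigma$ and the leaf values, divided by the true likelihood. Consider a leaf on which $\eta\equiv p\in\{1/2,2/3\}$, with $N$ points of which $s$ have label $1$. It contributes the factor
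\[
\Big[(N+1)\binom Ns p^s(1-p)^{N-s}\Big]^{-1}.
\]
By the local limit theorem, this factor is always at least a constant times $(N+1)^{-1/2}$, and it is $O_\P(N^{-1/2})$. Call a tree \emph{plain} if $\eta$ is constant on each leaf and at least two leaves have positive mass. Then $Z_n(\sigma)=O_\P(1/n)$ for every fixed $\sigma$ supported on finitely many plain trees.

\paragraph{Priors that behave like a single leaf.}
For $N\ge2$ we define $N$ \emph{slots}, and a prior $\pi^N$ supported on finitely many plain trees.

In case (i), the slots are $N$ equal subintervals of $(1/2,1]$. The prior $\pi^N$ is the point mass at a tree whose leaves are the slots and $[0,1/2]$.

In case (ii), the slots are $N$ equal arcs of the circle. In each slot, an independent fair coin selects one of its two halves. The selected halves are cut off one after the other along their chords.

In both cases the tree has one main leaf and $N$ small leaves of mass $1/(2N)$ each. With probability at least $1-n^2/N$, no slot contains two design points. On this event, $Z_n(\pi^N)$ equals a quantity $W_n$ that does not depend on $N$. In case (i), $W_n$ is the factor of the main leaf. In case (ii), given the value $\theta_0$ of the main leaf, the model makes the labels independent with mean $\theta_0/2+1/4$. So $W_n$ is the factor of the one-leaf tree, multiplied by twice the $\mathrm{Beta}(S+1,n-S+1)$ probability of $[1/4,3/4]$, where $S=\sum_iY_i$. This multiplier tends to $2$. In both cases, $\P(W_n\ge cn^{-1/2})\to1$ for some $c>0$.

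\paragraph{Mixing them.}
Let $\delta_j$ be the point mass at a tree that divides the cube into $2^{jd}$ equal cubes. This tree is plain for $j\ge1$. We take $\pi$ proportional to $\sum_{j\ge1}(w_j\pi^{N_j}+w_{j+1}\delta_j)$, which satisfies (S). The parameters are defined recursively, starting from $w_1=1$.

At stage $j$, the measure $\sigma_j=\sum_{i<j}(w_i\pi^{N_i}+w_{i+1}\delta_i)$ is already defined. Choose $n_j$, larger than its predecessors, such that with probability at least $1-1/j$,
\[
Z_{n_j}(\sigma_j)\le w_jn_j^{-1/2}/j\qquad\text{and}\qquad W_{n_j}\ge cn_j^{-1/2}.
\]
Then set $N_j=2jn_j^2$ and $w_{j+1}=w_j3^{-n_j}/(2jn_j)$.

The terms other than $\sigma_j$ and $w_j\pi^{N_j}$ have total weight at most $4w_{j+1}$. Likelihood ratios at sample size $n_j$ are at most $3^{n_j}$, so these terms contribute at most $2w_j/(jn_j)$. The posterior weight of the component $\pi^{N_j}$ at sample size $n_j$ thus tends to $1$ in probability.

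Within this component, at least $N_j-n_j$ small leaves contain no data. Given the tree, their values remain independent and uniform under the posterior. By the law of large numbers, they contribute $\frac12\cdot\frac14+o(1)$ to $\|\theta-\eta\|_1$ in case (i). In case (ii), they contribute $\frac12\cdot\frac12\cdot\frac13+o(1)$ to~\eqref{eq:excess}. Since $1/8>1/10$ and $1/12>1/13$, the proposition follows. \qed

\section{Proof of Theorem~\ref{thm:oracle}: the oracle inequality}
\label{ap:oracle}

\subsection{Two general tools}

The first tool is the standard passage from tests to posteriors~\cite{schwartz,bsw}. It applies to both classification and regression. Let $Q$ be the joint law of the trees, $\theta$ and $Y$ in the Bayesian model.

\begin{lem}
\label{lem:schwartz}
Fix the design, $t\ge1$ and $r\ge R_n+t$. Let $E$ be a set of response vectors and $\mathcal B$ a set of parameters (trees and leaf values) such that $Q(\{Y\in E\}\cap\mathcal B)\le e^{-3r}$. Then $\P(Y\in E,\ \Pi_n(\mathcal B)>e^{-r})\le2e^{-t}$.
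\end{lem}

\begin{proof}
Let $\Lambda(\theta)$ be the likelihood of $\theta$ divided by the true likelihood, and let $Z=\int\Lambda\,d\Pi$. In classification, $\E\Lambda(\theta)^{-1}=\prod_i(1+\Delta_i)\le e^{\Delta(\theta)}$, where the $\Delta_i$ are the terms of the sum in~\eqref{eq:R}. In regression, $\E\Lambda(\theta)^{-1}=e^{\Delta(\theta)}$. The measure $dq=e^{R_n-\Delta}d\Pi$ is a probability, and Jensen's inequality gives
\[
\frac1Z=e^{R_n}\Big(\int\Lambda e^{\Delta}\,dq\Big)^{-1}\le e^{R_n}\int\Lambda^{-1}e^{-\Delta}\,dq .
\]
Thus $\E Z^{-1}\le e^{R_n}$ and $\P(Z<e^{-r})\le e^{-t}$.

By Fubini's theorem, $\one\{Y\in E\}\int_{\mathcal B}\Lambda\,d\Pi$ has expectation at most $e^{-3r}$. It exceeds $e^{-2r}$ with probability at most $e^{-r}$, which is at most $e^{-t}$ because $R_n\ge0$. We conclude with $\Pi_n(\mathcal B)=Z^{-1}\int_{\mathcal B}\Lambda\,d\Pi$.
\end{proof}

The second tool follows from symmetrization and the bounded differences inequality; see~\cite[Section~3]{bbl}.

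\begin{fact}
\label{fact:dev}
Suppose that a class of $[0,1]$-valued functions has at most $\mathcal N$ distinct restrictions to any $n$ points. Then, with probability at least $1-e^{-r}$, every $\varphi$ in the class satisfies
\[
\int\varphi\,d\mu\le\int\varphi\,d\mu_n+2\sqrt{2\log\mathcal N/n}+\sqrt{r/(2n)} .
\]
\end{fact}

The suprema used below are measurable, since thresholds can be approximated from above by rationals.

\subsection{Proof of the theorem}

The constants $C_2,\dots,C_6$ depend only on $d$ and $B$.

\paragraph{Step 1: a small class of functions.}
For an integer $r$ with $1\le r\le n/K_0^2$, set
\[
K_*=\sqrt{n/r}\ge K_0,\qquad m_*=C_1r/\log K_* .
\]
Let $\cF_r$ consist of the functions obtained as follows. Choose a leaf family of size at most $m_*$, assign to each of its boxes a multiple of $1/K_*$ in $[0,1]$, and use the value $1/2$ outside these boxes. This class does not depend on the data.

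Since $n/m_*\le K_*^3$, we have $\Psi(m_*)\le4c_dC_1r$. For each trace, there are at most $(K_*+1)^{m_*}\le e^{2C_1r}$ choices of values. By Lemma~\ref{lem:count}(c), $\cF_r$ has at most $e^{C_2r}$ restrictions to any $n$ points, where $C_2=(4c_d+2)C_1$.

Apply Fact~\ref{fact:dev} to the functions $|g-\eta|$ with $g\in\cF_r$, together with the indicators $\one_U$, where $U$ is the complement of the union of a leaf family of size at most $m_*$. Take a union bound over the integers $r\in[t,n/K_0^2]$. With probability at least $1-2e^{-t}$, for all such $r$, $g$ and $U$,
\begin{equation}
\label{eq:dev}
\|g-\eta\|_1\le\int|g-\eta|\,d\mu_n+C_3\sqrt{r/n},\qquad\mu(U)\le\mu_n(U)+C_3\sqrt{r/n}.
\end{equation}

From now on we fix a design satisfying~\eqref{eq:dev}, and take $r=\lceil R_n+t\rceil\le2(R_n+t)$. We may assume $r\le n/K_0^2$. Otherwise the theorem is trivial for $C\ge2K_0$, as both losses are at most $1$.

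\paragraph{Step 2: the structure of a regular tree.}
Call a leaf \emph{large} if $N_A\ge K_*$, and \emph{small} otherwise. Let $T$ be $r$-regular. Since $n/K_*^3=r/K_*\le m_*$, it has at most $m_*$ large leaves. For the small leaves, we use $m_T(K)\le n/K$ when $K<K_0$ and~\eqref{eq:regular} otherwise. Summing over integers $K$,
\begin{equation}
\label{eq:squares}
\sum_{A\text{ small}}N_A^2\le\sum_{1\le K<K_*}2K\,m_T(K)\le2K_0n+4n+2C_1rK_*^2=C_4n .
\end{equation}
Let $\theta'$ equal $\theta$ on the large leaves and $1/2$ on the small ones. Let $\theta^\circ$ be obtained from $\theta'$ by rounding its values on the large leaves down to multiples of $1/K_*$. Then $\theta^\circ\in\cF_r$ and $|\theta^\circ-\theta'|\le\sqrt{r/n}$ everywhere.

\paragraph{Step 3: a test against regular trees.}
We use sign statistics, as in minimum distance estimation~\cite{yatracos}. For $g\in\cF_r$, let $s_i(g)$ be the sign of $g(X_i)-\eta_i$. Let $E_2$ be the set of label vectors such that
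\[
\sum_is_i(g)(Y_i-\eta_i)\le\sqrt{(C_2+1)nr/2}\qquad\text{for all }g\in\cF_r .
\]
By Hoeffding's inequality and Step~1, $\P(Y\notin E_2)\le e^{-r}$.

Fix an $r$-regular tree $T$ and work under $Q_T$, conditionally on the values of the large leaves. These values determine $\theta'$, $\theta^\circ$ and the signs $s_i=s_i(\theta^\circ)$. The variable
\[
V=\sum_is_i\big(\theta'(X_i)-Y_i\big)
\]
is a sum of independent terms. There is one term for each point of a large leaf, with a range of length at most $1$. There is one term for each small leaf $A$, with a range of length at most $N_A$. All the terms are centered, those of the small leaves because $\nu$ has mean $1/2$. By~\eqref{eq:squares} and Hoeffding's inequality, $V\le\sqrt{3(1+C_4)nr/2}$ except with probability at most $e^{-3r}$. When this bound holds and $Y\in E_2$,
\begin{equation}
\label{eq:insample}
\sum_i|\theta^\circ(X_i)-\eta_i|=\sum_is_i\big(\theta^\circ(X_i)-\theta'(X_i)\big)+V+\sum_is_i(Y_i-\eta_i)\le C_5\sqrt{nr}.
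\end{equation}

\paragraph{Step 4: the posterior.}
Let $\mathcal G$ be the set of pairs $(T,\theta)$ such that $T$ is $r$-regular and $\sum_i|\theta^\circ(X_i)-\eta_i|\le C_5\sqrt{nr}$. This set does not depend on the labels. Lemma~\ref{lem:occam} and~\eqref{eq:insample} show that, for \emph{every} tree $T$,
\[
Q_T\big(Y\in E_1\cap E_2,\ (T,\theta)\notin\mathcal G\big)\le e^{-3r}.
\]
Integrate with respect to $\pi$ and apply Lemma~\ref{lem:schwartz}. With conditional probability at least $1-4e^{-t}$, we get $\Pi_n(\mathcal G^c)\le e^{-r}$. On $\mathcal G$, inequality~\eqref{eq:dev} gives
\begin{equation}
\label{eq:trimmed}
\|\theta'-\eta\|_1\le C_6\sqrt{r/n}.
\end{equation}
At each point, $\theta'$ equals either $\theta$ or $1/2$. Hence $\rho(\theta)\le\|\theta'-\eta\|_1$, which proves~\eqref{eq:oracle}.

\paragraph{Step 5: homogeneous priors.}
Assume (H), and let $a=\|\eta-1/2\|_1>0$. We may assume $C_6\sqrt{r/n}\le a/2$, since the constant is now allowed to depend on $a$. On $\mathcal G$, inequality~\eqref{eq:trimmed} gives $\|\theta'-1/2\|_1\ge a/2$. As $|\theta'-1/2|\le1/2$, the large leaves have total mass at least $a$. Their number is at most $m=\lceil C_1r\rceil$.

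The event described in (H) has prior probability at most $e^{-m}\le e^{-3r}$. By Lemma~\ref{lem:schwartz} with $E=\{0,1\}^n$, its posterior probability is at most $e^{-r}$, except with probability $2e^{-t}$. A pair in $\mathcal G$ outside this event has at most $C_am$ leaves. The union $U$ of its small leaves therefore satisfies
\[
\mu_n(U)\le C_amK_*/n\le2C_aC_1\sqrt{r/n}.
\]
Finally, $\|\theta-\eta\|_1\le\|\theta'-\eta\|_1+\mu(U)$, and we conclude by~\eqref{eq:dev} and~\eqref{eq:trimmed}. The failure probabilities add up to $8e^{-t}$. \qed

\section{Proofs of Theorems~\ref{thm:cons} and~\ref{thm:minimax}: consistency and rates}
\label{ap:cons}

\subsection{Prior mass and excess risk}

\begin{lem}
\label{lem:mass}
Let $h$ be $(\alpha,G)$-H\"older with values in $[\gamma,1-\gamma]$, and let $0<u\le\gamma/2$. For all $\delta,k>0$,
\[
R_n\le-\log\pi(\cT_n(\delta,k))+k\log\frac{B}{(2u)^B}+\frac{12n}{\gamma}\Big(\int(h-\eta)^2d\mu_n+G^2\delta^{2\alpha}+u^2\Big).
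\]
\end{lem}

\begin{proof}
Let $T\in\cT_n(\delta,k)$, and choose a design point $x_A$ in each leaf that contains one. By~\eqref{eq:nu}, with prior probability at least $((2u)^B/B)^k$, all these leaves satisfy $|\theta_A-h(x_A)|\le u$. In that case $\theta_A(1-\theta_A)\ge\gamma/4$ and
\[
|\theta(X_i)-\eta_i|\le|h(X_i)-\eta_i|+GD_i^\alpha+u .
\]
By concavity, $\sum_iD_i^{2\alpha}\le n\delta^{2\alpha}$. So $\Delta(\theta)$ is at most the last term of the claimed bound. It remains to restrict the integral in~\eqref{eq:R} to these pairs $(T,\theta)$.
\end{proof}

Write $\bar\rho_n=\int\rho(\theta)\,d\Pi_n$. The three classifiers satisfy
\begin{equation}
\label{eq:rules}
\int L(g_\theta)\,d\Pi_n-L^*\le2\bar\rho_n,\qquad L(g_n^{\rm vote})-L^*\le4\bar\rho_n,\qquad L(g_n^{\rm pred})-L^*\le2\sqrt{\bar\rho_n}.
\end{equation}
The first bound follows from~\eqref{eq:excess}, because $g_\theta\ne g^*$ implies $|\theta-\eta|\ge|\eta-1/2|$. The second holds because, wherever the vote differs from $g^*$, so does $g_\theta$ with posterior probability at least $1/2$. For the third, wherever $g_n^{\rm pred}\ne g^*$ we have
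\[
|\eta-1/2|^2\le|\eta-1/2|\int|\theta-\eta|\,d\Pi_n\le\int\min\{|\theta-\eta|,|\eta-1/2|\}\,d\Pi_n ,
\]
and the Cauchy--Schwarz inequality concludes.

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Fix $\gamma\in(0,1/2)$. Lipschitz functions are dense in $L^2(\mu)$. After clipping, we obtain a $(1,G)$-H\"older function $h$, for some $G>0$, with values in $[\gamma,1-\gamma]$ and $\int(h-\eta)^2d\mu\le4\gamma^2$. Apply Lemma~\ref{lem:mass} with $u=\gamma/2$, $\delta=\gamma/G$ and the $k$ given by (S). The law of large numbers gives $\limsup R_n/n\le63\gamma$ almost surely. Since $\gamma$ is arbitrary, $R_n/n\to0$ almost surely.

Theorem~\ref{thm:oracle} with $t=2\log n$ and the Borel--Cantelli lemma now give $\bar\rho_n\to0$ almost surely, and~\eqref{eq:rules} gives the three limits. If (H) holds and $\mu(\eta=1/2)<1$, the same argument applies to $\|\theta-\eta\|_1$. If $\mu(\eta=1/2)=0$, we use the inequality
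\[
\|\theta-\eta\|_1\le\rho(\theta)/u+\mu(|\eta-1/2|<u),\qquad0<u\le1,
\]
and let first $n\to\infty$, then $u\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $\delta=(\log n/n)^{1/(2\alpha+d)}$, so that $\delta\in[1/n,1]$ and $\delta^{-d}\log n=n\delta^{2\alpha}$. Apply Lemma~\ref{lem:mass} with $h=\eta$, $u=\gamma/(2\sqrt n)$ and $k=C_0\delta^{-d}$. By (R), $R_n\le Cn\delta^{2\alpha}$ for every design. Theorem~\ref{thm:oracle} with $t=\log n\le n\delta^{2\alpha}$ gives $\E\bar\rho_n\le C'\delta^\alpha+10/n$. We conclude by~\eqref{eq:rules}.
\end{proof}

\subsection{The examples of Section~\ref{sec:priors}}
\label{ap:examples}

\paragraph{Branching priors.}
Let $J\ge0$ be the smallest integer with $\sqrt d\,2^{-J}\le\delta$. Start from the tree of depth $Jd$ whose leaves are the dyadic cubes of side $2^{-J}$. Delete the splits that do not separate design points. Lower each remaining threshold to the nearest value observed in its node. The resulting tree belongs to $\cT_n(\delta,(2\sqrt d/\delta)^d)$.

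In its prior probability, each interior node contributes a factor of at least $c(1+Jd)^{-\beta}/(dn)$, and each leaf a factor of at least $c$. For $\delta\ge1/n$, both factors are at least a fixed negative power of $n$. This proves (R).

\paragraph{Mondrian priors.}
We use two estimates of Mourtada, Ga\"iffas and Scornet~\cite[Lemmas~1 and~2]{mgs}. For a Mondrian partition of $[0,1]^d$ with lifetime $\lambda$, the expected number of splits is at most $(e(\lambda+1))^d$. The diameter $D$ of the cell of any fixed point satisfies
\[
\P(D\ge s)\le d\big(1+\lambda s/\sqrt d\big)e^{-\lambda s/\sqrt d}.
\]
Integrating this tail gives $\E D^2\le6d^2/\lambda^2$.

Let $5d/\delta\le\lambda\le\lambda_1$ and $k=1+4(e(\lambda_1+1))^d$. Two applications of Markov's inequality show that the partition belongs to $\cT_n(\delta,k)$ with probability at least $1/2$. Hence $\pi(\cT_n(\delta,k))\ge w([5d/\delta,\lambda_1])/2$. Taking $\lambda_1$ large gives (S), and taking $\lambda_1=10d/\delta$ gives (R).

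\paragraph{Homogeneous priors.}
If $\mu$ has a bounded density, a set of mass at least $a$ has volume at least some $a'\in(0,1)$. For regular grids, the event in (H) is then empty when $C_a=1/a'$.

For $k-1$ independent uniform thresholds, the total length of $m$ given cells has the law of the $m$-th smallest threshold. If $m\le a'(k-1)/2$, Chernoff's bound shows that this length is at least $a'$ with probability at most $e^{-a'(k-1)/8}$. Given $k$, the event in (H) thus has probability at most $(ek/m)^me^{-a'k/16}$. This is at most $e^{-m}$ for all $k>C_am$, once $C_a$ is large enough.

\section{Proof of Theorem~\ref{thm:reg}: regression trees and forests}
\label{ap:reg}

Let $r=R_n+t\ge1$ and $z_i=Y_i-f(X_i)$. We identify a function with its vector of values on the design. The constants in this appendix depend only on $d$, $M$ and $\tau$, except in Step~4.

\paragraph{Step 1: two typical events.}
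For tree partitions $\cP_1,\dots,\cP_M$, let $P$ be the orthogonal projection onto the span of $f$ and the indicators of all their blocks. Let $F_1$ be the event that, for all such partitions,
\begin{equation}
\label{eq:F1}
\|Pz\|^2\le4(b+1)\Big(\sum_j\ell(\cP_j)+r\Big).
\end{equation}
The rank of $P$ is at most twice the total number of blocks. By~\eqref{eq:subsets}, $\E e^{\|Pz\|^2/4}=2^{\operatorname{rank}(P)/2}\le e^{\sum_j\ell(\cP_j)}$. Markov's inequality and Lemma~\ref{lem:count}(a) give $\P(F_1^c)\le e^{-r}$.

Choose $s_0>0$ such that $\E e^{s_0\xi_1^2}\le e^{s_0(1+\tau^2/4)}$, and let $A_1=(b+1)/s_0$. Let $F_2$ be the event that, for every tree partition $\cP$ and every union $U$ of its blocks,
\begin{equation}
\label{eq:F2}
\sum_{i\in U}z_i^2\le(1+\tau^2/4)|U|+A_1(\ell(\cP)+r).
\end{equation}
A given pair $(\cP,U)$ violates this with probability at most $e^{-(b+1)\ell(\cP)-r}$. By~\eqref{eq:subsets} and Lemma~\ref{lem:count}(a), $\P(F_2^c)\le e^{-r}$. Put $F=F_1\cap F_2$.

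\paragraph{Step 2: long trees make $F$ unlikely.}
Work under the Bayesian model, conditionally on all $M$ trees and on the leaf values of all of them but one, denoted $T$. Then $z$ is Gaussian with some mean. Its covariance is block diagonal, with a block $I+\tau^2\one\one^\top$ for each leaf of $T$. We claim that, for some constants $A_2$ and $c>0$,
\begin{equation}
\label{eq:claim}
F\text{ has probability at most }e^{-c\ell(T)}\quad\text{whenever }\ell(T)\ge A_2r .
\end{equation}

Let $K\ge1$ be a constant, to be chosen last. In this step, a leaf is \emph{large} if $N_A\ge K$. Let $m$ be the number of large leaves and $\ell_+=\sum_{A\text{ large}}\log(1+N_A)$. Let $U$ be the set of indices in the other leaves, and $u=|U|$. Then $\ell(T)\le\ell_++u$.

By Lemma~\ref{lem:count}(b), there is a tree partition $\cP$ made of the blocks of the large leaves and at most $2dm+1$ other blocks, whose union is $U$. When $m=0$, we take the trivial partition. Let $\kappa=\min\{1/2,\tau^2/(8A_1)\}$. Since $\log(1+N)\le\kappa N+\log(1/\kappa)$ and $m\log2\le\ell_+$,
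\begin{equation}
\label{eq:skeleton}
\ell(\cP)+r\le A_3(\ell_++r)+\kappa u ,
\end{equation}
where $A_3$ does not depend on $K$. Set $A_4=8A_1A_3/\tau^2$ and $A_2=2(1+A_4)$.

\emph{First case: $u\ge A_4(\ell_++r)$.} On $F$, inequalities~\eqref{eq:F2} and~\eqref{eq:skeleton} give $\sum_{i\in U}z_i^2\le(1+\tau^2/2)u$. The covariance $\Sigma$ of $(z_i)_{i\in U}$ has trace $(1+\tau^2)u$ and eigenvalues at most $1+K\tau^2$. Whatever the mean, for $s>0$,
\[
\E\exp\Big(-s\sum_{i\in U}z_i^2\Big)\le\det(I+2s\Sigma)^{-1/2}\le\exp\big(-s(1+\tau^2)u+s^2(1+K\tau^2)^2u\big).
\]
With $s=\tau^2/(4(1+K\tau^2)^2)$, Markov's inequality bounds the probability of $F$ by $e^{-s\tau^2u/4}$. Since $\ell(T)\le(1+1/A_4)u$, this proves~\eqref{eq:claim} in the first case.

\emph{Second case: $u<A_4(\ell_++r)$.} Here $A_2r\le\ell(T)\le(1+A_4)(\ell_++r)$. It follows that $r\le\ell_+$ and $\ell(T)\le A_2\ell_+$. Apply~\eqref{eq:F1} with every $\cP_j$ equal to $\cP$, and use~\eqref{eq:skeleton}. On $F$ we obtain
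\[
\sum_{A\text{ large}}N_A\bar z_A^2\le A_5\ell_+,\qquad A_5=8(b+1)M(A_3+A_4).
\]
So the large leaves with $N_A\bar z_A^2\le2A_5\log(1+N_A)$ account for at least half of $\ell_+$.

The $\bar z_A$ are independent Gaussian variables with variance at least $\tau^2$. A given large leaf therefore has this property with probability at most
\[
\tau^{-1}\sqrt{2A_5\log(1+N_A)/N_A}.
\]
As $A_5$ does not depend on $K$, we can choose $K\ge2^{16}$ so that this is at most $(1+N_A)^{-1/4}$ whenever $N_A\ge K$. A union bound over the sets of large leaves bounds the probability of $F$ by $2^me^{-\ell_+/8}\le e^{-\ell_+/16}$. This completes the proof of~\eqref{eq:claim}.

\paragraph{Step 3: the posterior.}
Let $A_6=\max\{A_2,3/c\}$ and $\mathcal B=\{\max_j\ell(T_j)>A_6r\}$. By~\eqref{eq:claim}, $Q(F\cap\mathcal B)\le e^{-3r}$. By Step~1 and the proof of Lemma~\ref{lem:schwartz}, with probability at least $1-4e^{-t}$, the event $F$ holds, $Z\ge e^{-r}$ and $\Pi_n(\mathcal B)\le e^{-r}$.

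Outside $\mathcal B$, let $P$ be the projection associated with the partitions of $T_1,\dots,T_M$. Its range contains $\theta-f$, so~\eqref{eq:F1} gives
\begin{align*}
\log\Lambda(\theta)&=\langle Pz,\theta-f\rangle-\tfrac12\|\theta-f\|^2\le\|Pz\|^2-\tfrac14\|\theta-f\|^2\\
&\le4(b+1)(MA_6+1)r-\tfrac14\|\theta-f\|^2 .
\end{align*}
This is at most $-2r$ when $\|\theta-f\|^2\ge A_7r$, for a large enough constant $A_7$. These parameters therefore have posterior probability at most $e^{-2r}/Z\le e^{-r}$. The first assertion follows with $C=A_7+MA_6$.

\paragraph{Step 4: the rate.}
Let $\delta=(\log n/n)^{1/(2\alpha+d)}$ and $k=C_0\delta^{-d}$. By (R), all $M$ trees belong to $\cT_n(\delta,k)$ with prior probability at least $n^{-Mk}$. In each leaf of $T_1$ that contains design points, require the value to be within $n^{-1/2}$ of the value of $f$ at one of these points. In the other trees, require all values to be within $n^{-1/2}$ of $0$.

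Since $f$ is bounded, each of these at most $Mk$ independent requirements has probability at least a constant times $n^{-1/2}$. Together they imply $\|\theta-f\|^2\le2nG^2\delta^{2\alpha}+2M^2$. Hence
\[
R_n=O(\delta^{-d}\log n+n\delta^{2\alpha})=O(n\delta^{2\alpha}),
\]
and the second assertion follows from the first with $t=\log n$. \qed

\end{document}
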